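# How Slowly the Majorization Method for Nonmetric Multidimensional Scaling Can Converge

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Leeuw (1988) left open the rate of convergence of nonmetric scaling by majorization (SMACOF) when the blocks of the monotone regression are not constant near the limit. We show that linear convergence fails in this case, for an open set of data. For every fixed dimensionality $p\ge2$ and every $M=2^m$, $m\ge2$, we rank the pairs of $O(m)$ objects so that, for all dissimilarities with this ranking and all positive weights, the error after $k$ iterations has exact order $k^{-1/(2M-2)}$ on an open set of starts. The limit has zero stress and distinct points, and is isolated up to similarity. In the plane the global minimum can be made unique, with the same rate from almost every start near it. An upper bound shows that, for fixed $p$ and at most $n$ objects, the worst exponent at such isolated limits is $2^{-\Theta(n)}$. In our examples, every procedure that moves along line segments without exceeding the initial stress needs, from suitable starts, at least order $\mu^{1-M/2}$ steps to reach accuracy $\mu$.

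**Keywords:** Nonmetric multidimensional scaling; Majorization; Sublinear convergence; Step size; Rigidity.

## 1. Introduction

De Leeuw (1988) studied the majorization algorithm for metric scaling at local minima whose Hessian is nonsingular apart from rigid motions, and concluded that convergence is linear in almost all cases. A more detailed treatment is in de Leeuw (2024). Section 8 of the 1988 paper extends the analysis to nonmetric scaling, provided that monotone regression produces the same blocks throughout a neighborhood of the limit. The remaining boundary case is left open.

One might expect the boundary case to disappear when the data are perturbed, or else to have a linear rate of its own. Both expectations are wrong. A nonmetric problem depends only on a ranking, which small perturbations of untied data do not change. A strict ranking can nevertheless force exact equalities between distances, and these can make the stress extremely flat. We obtain an error of order $k^{-1/2}$ with 8 objects in the plane, on an open set of starts. With 95 objects we obtain order $k^{-1/8190}$, from almost every start near the unique global minimum. No dissimilarities are missing, the weights may all be one, and no points coincide. For comparison, a metric perfect fit of full rank, with positive weights and distinct points, always satisfies de Leeuw's condition on the Hessian, because the complete graph on its points is infinitesimally rigid.

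Several of our tools are known. Convergence and upper bounds on rates follow from Łojasiewicz inequalities by a standard argument (Absil, Mahony and Andrews 2005; Attouch and Bolte 2009). Ram and Sabach (2024) prove convergence of an inertial version of metric SMACOF. Repeated squaring is the classical source of large Łojasiewicz exponents (Kollár 1999, Example 1). Its mechanical counterparts are frameworks with a high order of rigidity (Tarnai and Lengyel 2011; Gortler, Holmes-Cerfon and Theran 2025), and our chain of moving points is of this kind. Such frameworks depend on exactly chosen bar lengths, and they leave most pairs of points unconstrained. What we add is a way to obtain them from a complete strict ranking, together with lower bounds for the algorithm, whose iteration map is not differentiable at the limit.

Sections 3 and 4 derive rates from the shape of the stress. Sections 5 to 7 construct the rankings. Section 8 takes up de Leeuw's doubts about the value of step-size procedures.

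## 2. Notation and Terminology

There are $n$ objects and $N=n(n-1)/2$ pairs. The dissimilarities are untied, and we number the pairs $a=1,\dots,N$ by increasing dissimilarity. This numbering is the *ranking*. The weights $w_a$ are positive, and $\mathbb R^N$ has the inner product $\langle u,v\rangle=\sum w_au_av_a$.

A *configuration* $X$ consists of $n$ points in $\mathbb R^p$, and $D(X)=(d_a(X))$ is its vector of distances. We identify configurations that differ by a translation, and use the Euclidean norm
$$\|X\|^2=\|D(X)\|^2=\operatorname{tr}X'VX .$$
Here $V=\sum w_aA_a$, with $A_a=(e_i-e_j)(e_i-e_j)'$ for the pair $a=\{i,j\}$. Gradients and adjoints refer to these inner products. The letters $c$ and $C$ denote positive constants that may depend on the ranking and the weights. We write $x\asymp y$ if $cy\le x\le Cy$.

Let $\Pi$ be monotone regression, that is, projection on the cone of nondecreasing vectors. Define
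$$r=D-\Pi D,\qquad f=\|r\|,\qquad F=f^2,\qquad \rho=\|\Pi D\| .$$
Then $F(X)=\|X\|^2-\rho^2(X)$. The *stress* $\sigma(X)$ is the minimum of $\|\Delta-D(X)\|^2$ over nondecreasing $\Delta$ of norm one. For $X\ne0$ it is attained at $\Delta(X)=\Pi D(X)/\rho(X)$, and $\sigma=(1-\rho)^2+F$. The minimum of $\sigma(\lambda X)$ over $\lambda>0$ is $S^2(X)$, where $S(X)=f(X)/\|X\|$ is the scale-free stress of Kruskal (1964).

We need two facts about the *gaps* $g_a=d_{a+1}-d_a$. First,
$$f\asymp\max(0,-g_1,\dots,-g_{N-1}). \tag{1}$$
One direction follows from $-g_a\le|r_a|+|r_{a+1}|$, and the other from comparing $D$ with its running maximum.

Second, put $\nu_a=\sum_{b\le a}w_br_b$. Weighted residuals sum to zero on each block of the regression, so summation by parts gives
$$\langle u,r\rangle=-\sum_{a<N}\nu_a(u_{a+1}-u_a)\qquad\text{for all }u\in\mathbb R^N. \tag{2}$$
Each $\nu_a$ is a Lipschitz function of $X$, and it vanishes unless $a$ and $a+1$ belong to one block. Hence
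$$|\nu_a|\le Cf,\qquad\text{and}\qquad \nu_a\ne0\ \Rightarrow\ |g_a|\le Cf. \tag{3}$$

A *perfect fit* is a configuration $X_*\ne0$ with $f(X_*)=0$. Scaled to norm one, it is a global minimum of $\sigma$. Its *orbit* is
$$\Omega=\{\lambda X_*K:\ \lambda>0,\ K\text{ orthogonal}\},$$
and $e(X)$ is the distance from $X$ to $\Omega$. We call $X_*$ an *isolated perfect fit* if its points are distinct and all nearby perfect fits lie in $\Omega$. Unlike de Leeuw's use of the word "isolated", this imposes no condition on second derivatives.

## 3. Basic Algorithm

The algorithm alternates one monotone regression with one Guttman transform (Guttman 1968; de Leeuw 1977). Thus $X_{k+1}=\Gamma(X_k)$, where, for configurations with distinct points,
$$\Gamma(X)=V^+\sum_a w_a\frac{\Delta_a(X)}{d_a(X)}A_aX .$$
Let $J$ be the derivative of $D$ at $X$. Then $\|J\|\le1$, $J^*D=X$, $\Gamma=J^*\Delta$, and $\nabla F=2J^*r$. It follows that
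$$T(X):=\rho(X)\Gamma(X)=X-J^*r=X-\tfrac12\nabla F(X). \tag{4}$$
The function $\rho$ is nonnegative and convex, being a maximum of nonnegative combinations of distances. Therefore $F(X+Z)\le F(X)+\langle\nabla F(X),Z\rangle+\|Z\|^2$, and
$$F(T(X))\le F(X)-\tfrac14\|\nabla F(X)\|^2. \tag{5}$$

Put $Y_0=X_0$ and $Y_{k+1}=T(Y_k)$. Since $\Gamma$ ignores the scale of its argument and does not increase $\sigma$,
$$X_{k+1}=Y_{k+1}/\rho(Y_k),\qquad S^2(Y_{k+1})\le\sigma(X_{k+1})\le S^2(Y_k). \tag{6}$$
So it is enough to study $Y_k$. We write $F_k=F(Y_k)$, and similarly for other functions.

**Lemma 1:** *Let $X_*$ be a perfect fit with distinct points, and suppose that $f\ge ce^L$ near $X_*$, with $L\ge2$. Given a neighborhood of $X_*$, the $Y_k$ remain in it if $X_0$ is close enough to $X_*$. Moreover, $Y_k$ and $X_k$ converge to points of $\Omega$, and*
$$\|X_k-X_\infty\|=O(k^{-1/(2L-2)}),\qquad \sigma(X_k)=O(k^{-L/(L-1)}). \tag{7}$$

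*Proof:* We begin with an inequality of the type due to Bochnak and Łojasiewicz (1971): near $X_*$,
$$\|X-X_*\|\,\|\nabla F(X)\|\ge F(X).$$
Suppose it fails arbitrarily close to $X_*$. The function $F$ is semialgebraic, and continuously differentiable near $X_*$. By curve selection (Bochnak, Coste and Roy 1998, Theorem 2.5.5), the inequality then fails along a semialgebraic arc $Z(s)$ tending to $X_*$ as $s\downarrow0$. Let $\alpha$ and $\beta$ be the leading exponents in the Puiseux expansions of $Z(s)-X_*$ and $F(Z(s))$. Because $f(X)\le\|X-X_*\|$, we have $\beta\ge2\alpha$. Differentiation along the arc gives $\|Z-X_*\|\,\|\nabla F\|\ge(\beta/\alpha-o(1))F$, a contradiction.

By invariance under rotation and scaling we may replace $X_*$ by the point of $\Omega$ nearest to $X$. Thus $e\|\nabla F\|\ge F$, and so $\|\nabla F\|\ge cF^{1-1/(2L)}$. As long as $Y_k$ is near $X_*$, (4) and (5) now give
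$$F_{k+1}\le F_k-cF_k^{2-1/L},\qquad \|Y_{k+1}-Y_k\|\le C\bigl(F_k^{1/(2L)}-F_{k+1}^{1/(2L)}\bigr).$$
The second inequality telescopes. By induction the sequence stays near $X_*$, and it converges with $\|Y_k-Y_\infty\|\le CF_k^{1/(2L)}$. The first inequality gives $F_k=O(k^{-L/(L-1)})$. Finally apply (6). Q.E.D.

**Theorem 1:** *At every isolated perfect fit, (7) holds with $L=4^{np}$ for all sufficiently close starts.*

*Proof:* Kollár (1999, Theorem 4) proves the following. If $\Phi$ is the maximum of finitely many real polynomials of degree at most $d$ in $l$ variables, and $\Phi>0$ on a punctured neighborhood of zero, then $\Phi(x)\ge c\|x\|^{B(l-1)d^l}$ near zero. Here $B(l-1)\le2^{l-1}$ is the largest binomial coefficient of order $l-1$.

Apply this to $\Phi=\max_a(d_a^2-d_{a+1}^2)$ on the affine space through $X_*$ normal to $\Omega$. Isolation gives the required positivity, and (1) gives $\Phi\le Cf$. Since $d=2$ and $l\le np$, we obtain $f\ge ce^L$ near $X_*$ in this affine space, and then in a full neighborhood by invariance. Q.E.D.

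## 4. Sequences Generated in a Valley

Let $X_*$ be a perfect fit whose points are distinct and affinely span $\mathbb R^p$. Let $X(t)$ be an analytic curve with $X(0)=X_*$, whose velocity at zero is not tangent to $\Omega$. For an integer $M\ge2$, we call the curve a *valley of order $M$* if:

- **(V1)** $f(X(t))=O(t^M)$ as $t\downarrow0$.
- **(V2)** For each $X$ near $X_*$ there are $t$, $\lambda>0$ and an orthogonal $K$ with $\|X-\lambda X(t)K\|+|t|^M\le Cf(X)$.

The valley is *two-sided* if (V1) also holds as $t\uparrow0$.

The configurations $\lambda X(t)K$ with $t$ small form a manifold $\Lambda$ containing $\Omega$. For $X$ near $\Omega$, let $\pi(X)$ be its nearest point in $\Lambda$, put $z=X-\pi(X)$, and let $t(X)$ be the parameter $t$ of $\pi(X)$. The function $t$ is analytic and invariant under similarities. At points of $\Lambda$ its gradient is tangent to $\Lambda$. Near $X_*$ we have
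$$e\asymp\|z\|+|t|,\qquad \|z\|+|t|^M\le Cf, \tag{8}$$
the second relation by (V2). In particular $X_*$ is isolated, and Lemma 1 applies with $L=M$.

**Lemma 2:** *There are constants $A>0$ and $q<1$ such that, for $X$ near $X_*$ with $t=t(X)\ge0$:*

*(a) $|t(T(X))-t|\le Cf(X)$;*

*(b) if $f(X)\ge A|t|^M$, then $f(T(X))\le qf(X)$;*

*(c) if $f(X)\le2A|t|^M$, then $|t(T(X))-t|\le C|t|^{2M-1}$.*

*In a two-sided valley these statements also hold for $t<0$.*

*Proof:* We may assume $f=f(X)>0$. Part (a) follows from $\|T(X)-X\|\le f$.

For (b), choose $A$ by (V1) so that $f(\pi)\le A|t|^M/4$. Distance to the monotone cone is a convex function, with gradient $r/f$ at $D(X)$. Since $D(\pi)=D(X)-Jz+O(\|z\|^2)$, we get
$$f/4\ \ge\ f(\pi)\ \ge\ f-\langle J^*r,z\rangle/f-C\|z\|^2 .$$
By (8), $\|z\|\le Cf$. Near $X_*$ it follows that $\langle J^*r,z\rangle\ge f^2/2$, and hence $\|J^*r\|\ge cf$. Now use (5).

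For (c), Taylor's formula, (2), and $\|z\|\le Cf$ give
$$t(T(X))-t=\sum_a\nu_a(X)\,\langle\nabla g_a(\pi),\nabla t(\pi)\rangle+O(f^2).$$
If $\nu_a(X)\ne0$, then $|g_a(\pi)|\le C|t|^M$ by (3) and (8). On $\Lambda$ we have $g_a=\lambda g_a(X(t))$. There are finitely many gaps, and $t$ is small and nonzero. So this bound is possible only if the analytic function $g_a(X(\cdot))$ vanishes to order at least $M$ at zero. The derivative of $g_a$ along $\Lambda$ is then $O(|t|^{M-1})$. Because $\nabla t(\pi)$ is tangent to $\Lambda$, every term in the sum is $O(f|t|^{M-1})$. Q.E.D.

Part (c) makes no assumption about which blocks occur, or how often they change.

**Theorem 2:** *In a valley of order $M$ there is an open set of starts, with $X_*$ in its closure, for which $X_k$ converges to a point of $\Omega$ and, as $k\to\infty$,*
$$\|X_k-X_\infty\|\asymp k^{-1/(2M-2)},\qquad \sigma(X_k)\asymp k^{-M/(M-1)}. \tag{9}$$
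*If the valley is two-sided, (9) holds for Lebesgue almost every start in a neighborhood of $X_*$.*

*Proof:* Lemma 1 gives convergence and the upper bounds, and keeps all $Y_k$ in as small a ball about $X_*$ as we wish.

Consider starts with $f_0<c_0t_0$, where $c_0$ is a small constant. They form an open set, which contains $X(t)$ for small $t>0$. While $f_k>2At_k^M$, Lemma 2(a) and (b) give inductively
$$f_{k+1}\le q^{k+1}f_0,\qquad |t_{k+1}-t_0|\le Cf_0/(1-q)\le t_0/2 .$$
Thus after finitely many steps
$$t_k>0,\qquad f_k\le2At_k^M. \tag{10}$$
Condition (10) persists. Indeed, part (c) gives
$$t_{k+1}\ge t_k\bigl(1-Ct_k^{2M-2}\bigr), \tag{11}$$
so $t_{k+1}>0$ and $t_{k+1}^M\ge\max(q,\frac12)t_k^M$. On the other hand, (5) and part (b) give $f_{k+1}\le\max(A,2Aq)t_k^M$.

From (11), $t_{k+1}^{2-2M}\le t_k^{2-2M}+C$. Hence $t_k\ge ck^{-1/(2M-2)}$ for large $k$. Since $\|X_k-X_\infty\|\ge e(X_k)$, the lower bounds in (9) follow from (6) and (8).

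Now let the valley be two-sided. The preceding argument applies as soon as $f_k<c_0|t_k|$ for a single $k$. It remains to show that the Borel set $E$ of nearby starts with $f_k\ge c_0|t_k|$ for all $k$ has measure zero. For such starts Lemma 2(b) applies at every step, and by (8) we have $e_k\le Cf_k\le Cq^kf_0$.

Take two sequences $Y_k,\hat Y_k$ starting in $E$. Put $Z_k=\hat Y_k-Y_k$ and $\beta_k=e_k+\hat e_k$, so that $\sum\beta_k\le C(f_0+\hat f_0)$. By (4),
$$Z_{k+1}=Z_k-J^*(\hat r-r)-(\hat J-J)^*\hat r .$$
The last term is $O(\beta_k\|Z_k\|)$. Residuals of a projection on a convex set satisfy $\langle\hat D-D,\hat r-r\rangle\ge\|\hat r-r\|^2$. Also $\hat D-D=JZ_k+O(\|Z_k\|^2)$ and $\|J\|\le1$. Expanding the square therefore gives
$$\|Z_k-J^*(\hat r-r)\|^2\le(1+C\beta_k)\|Z_k\|^2 .$$
Thus $\|Z_{k+1}\|\le(1+C\beta_k)\|Z_k\|$, and $\|Z_k\|\le C\|Z_0\|$ for all $k$.

By (2) we have the exact formula
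$$t(T(X))-t(X)=\sum_a\nu_a(X)h_a(X),\qquad h_a(X)=\int_0^1\langle\nabla g_a(X),\nabla t(X-sJ^*r)\rangle\,ds .$$
By (3), only indices with $g_a(X_*)=0$ contribute. For these, two-sidedness and (1) give $g_a(X(t))\ge-Ct^2$ for both signs of $t$. So the derivative of $g_a$ along $\Lambda$ vanishes on $\Omega$, and consequently $h_a=0$ on $\Omega$. Both $\nu_a$ and $h_a$ are Lipschitz and vanish on $\Omega$. Hence the values of $\nu_ah_a$ at $Y_k$ and $\hat Y_k$ differ by at most $C\beta_k\|Z_k\|$. Summing over $k$, and using $t_k\to0$ and $\hat t_k\to0$, we find
$$|\hat t_0-t_0|\le C(f_0+\hat f_0)\|Z_0\| .$$
If $Z_0$ is parallel to $\nabla t(X_*)$, the left side is at least $c\|Z_0\|$. In a small enough neighborhood this forces $Z_0=0$. Every line in this direction therefore meets $E$ at most once, and Fubini's theorem completes the proof. Q.E.D.

## 5. Rankings That Force Equalities

A *wheel* is a regular hexagon of side one together with its center. It has six *spokes* and six *sides*, all of length one. A *base* is a finite set $G$ that affinely spans $\mathbb R^p$, contains a wheel, and is infinitesimally rigid when its pairs at distance one are used as edges. The last condition means that any velocities preserving the edge lengths to first order come from a rigid motion.

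The next lemma ranks the spokes before the sides, and uses the geometry of the wheel to reverse this inequality. Everything ranked in between must then be equal. The underlying sign argument is familiar from tensegrity frameworks (Roth and Whiteley 1981).

**Lemma 3:** *Let $X_*$ have distinct points and contain a base $G$. Designate some pairs not contained in $G$ as "bars", and suppose that the length of each bar occurs for at least two pairs in $G$. Let $X(t)$ be an analytic curve with $X(0)=X_*$ that fixes $G$ and changes the bar lengths by $O(t^M)$. Then there is a ranking, refining the order of the distances in $X_*$, such that for all positive weights:*

*(a) condition (V1) holds;*

*(b) every $X$ near $X_*$ is taken, by a similarity near the identity, to a configuration in which the base points and the bar lengths are within $Cf(X)$ of their values in $X_*$.*

*Proof:* Give each pair the Taylor polynomial of degree less than $M$ of its length in $X(t)$. Order the pairs by the values of these polynomials for small $t>0$. Pairs with the same polynomial form a group. Bars and pairs in $G$ have constant polynomials.

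In the group with polynomial $1$, put the six spokes of a chosen wheel first and its six sides last. In each other group containing a bar, put one pair from $G$ first and another last. Resolve the remaining ties arbitrarily. For small $t>0$ the polynomials form a nondecreasing vector within $O(t^M)$ of $D(X(t))$. This proves (a).

For (b), let $s\ge0$ be the difference between the entries of $\Pi D(X)$ at the last side and at the first spoke. It tends to zero as $X\to X_*$. After rescaling $X$, all edges of $G$ have length $1+O(s+f)$. Infinitesimal rigidity says that the edge-length map has injective derivative transverse to the rigid motions. So, after a rigid motion, the base points are within $C(s+f)$ of their original positions.

Let $\Psi$ be the total length of the sides minus the total length of the spokes. At the regular wheel $\Psi=0$, and its gradient vanishes as well. Indeed, at a vertex of the hexagon the unit vectors from its two neighbors add up to the unit vector from the center, and at the center the six unit vectors cancel. Therefore $\Psi=O((s+f)^2)$. But every side is ranked after every spoke, so $\Psi\ge cs-Cf$. Near $X_*$ these two estimates imply $s\le Cf$, which proves the claim for the base.

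Finally, each bar is ranked between two pairs of $G$ that have the same length as the bar in $X_*$. The claim for the bars follows from (1). Q.E.D.

The dissimilarity matrices with this ranking form an open set. They include arbitrarily small perturbations of the exact distances $D(X_*)$.

## 6. A Small Example

Identify the plane with $\mathbb C$, and let $\omega=\exp(i\pi/3)$. Put object $0$ at the origin, objects $j=1,\dots,6$ at $\omega^{j-1}$, and object $7$ at $2\exp(it)$. The first seven objects form a base. The bars are $07$, of length two, and $17$, of squared length $1+4(1-\cos t)$. With $M=2$, Lemma 3 gives the following ranking, read from left to right and line by line:

$$\begin{aligned}
&01,\ 02,\ 03,\ 04,\ 05,\ 06,\ 17,\ 12,\ 23,\ 34,\ 45,\ 56,\ 16,\\
&27,\ 13,\ 24,\ 35,\ 46,\ 15,\ 26,\ 67,\\
&14,\ 07,\ 25,\ 36,\ 37,\ 57,\ 47.
\end{aligned}$$

To check (V2), apply Lemma 3(b). The bar $07$ places object $7$ within $Cf$ of $2\exp(it)$ for some small $t$. The bar $17$ then gives $t^2\le Cf$.

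By Theorem 2, for any dissimilarities with this ranking and any positive weights, there is an open set of starts with error of order $k^{-1/2}$ and stress of order $k^{-2}$.

## 7. Rate of Convergence

We now link several moving points, each displaced by roughly the square of the displacement of its predecessor.

Let $b_1,\dots,b_p$ be unit vectors with mutual inner products $\frac12$. Identify the plane of the first two with $\mathbb C$, so that $b_1=1$ and $b_2=\omega$. For $m\ge2$, let $G$ consist of the points $\sum x_hb_h$ with integer coordinates
$$-2\le x_1\le m+2,\qquad 3\le x_2\le7,\qquad -3\le x_h\le0\quad(h\ge3).$$

**Lemma 4:** *The set $G$ is a base.*

*Proof:* It affinely spans $\mathbb R^p$ and contains a wheel with center $4\omega$. Let velocities $u(x)$ preserve its unit distances to first order. Put $u_h=u\cdot b_h$, and let $\partial_j$ be the forward difference in direction $b_j$. The edges in directions $b_h$ and $b_j-b_h$ give
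$$\partial_hu_h=0,\qquad \partial_ju_h+\partial_hu_j=0 .$$
In particular $u_h$ does not depend on $x_h$. Thus $\partial_j\partial_lu_h=0$ if $h$ equals $j$ or $l$. Otherwise we may suppose that $x_h$ is not maximal, and compute
$$\partial_j\partial_lu_h=-\partial_j\partial_hu_l=\partial_l\partial_hu_j=-\partial_j\partial_lu_h .$$
All second differences therefore vanish. So $u$ is affine, and the first display shows that its linear part is antisymmetric. Q.E.D.

**Theorem 3:** *Let $p\ge2$, $m\ge2$, and $n=5\cdot4^{p-2}(m+5)+m$. There is a ranking for $n$ objects that has, for all positive weights, an isolated perfect fit in $\mathbb R^p$ with a valley of order $M=2^m$. In particular, (9) holds on a nonempty open set of starts.*

*Proof:* In $\mathbb C$ define
$$Q_0=0,\qquad Q_{2l}=l+\omega\ \ (l\ge1),\qquad Q_{2l+1}=l+2\omega\ \ (l\ge0),$$
$$P_{2l}=l+3\omega,\qquad P_{2l+1}=l-1+3\omega\qquad(l\ge0).$$
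The points $P_j,Q_j,Q_{j+1}$ are distinct and collinear. Their line has direction $\omega$ for even $j$ and $\omega-1$ for odd $j$. Redefine $Q_m$ as the point with $x_2=4$ on the line through $P_{m-1}$ and $Q_{m-1}$. Then $P_0,\dots,P_{m-1}$ and $Q_m$ belong to $G$. The configuration $X_*$ consists of $G$ and $Q_0,\dots,Q_{m-1}$.

The vectors $v_h=b_1+b_2-3b_h$, $h\ge3$, form a basis of the orthogonal complement of $\mathbb C$. For each $j<m$, take bars from $Q_j$ to $Q_{j+1}$, to $P_j$, and to all the points $P_j+v_h$, which also belong to $G$. Each bar vector has integer coordinates with $|x_1|\le2$, $|x_2|\le4$ and $|x_h|\le3$. It therefore occurs at least twice as a difference of points of $G$.

The $p-1$ bars from $Q_j$ to $P_j$ and the $P_j+v_h$ have linearly independent directions. Keeping their lengths fixed confines $Q_j$ to the circle
$$Q_j(\theta)=P_j+(Q_j-P_j)\exp(i\theta).$$
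Put $Q_m(\theta)=Q_m$, and describe the remaining bars by
$$\varphi_j(\theta,\hat\theta)=|Q_{j+1}(\hat\theta)-Q_j(\theta)|^2-|Q_{j+1}-Q_j|^2 .$$
By collinearity, $\varphi_j(\theta,0)$ is a nonzero multiple of $1-\cos\theta$. For $j\le m-2$, the derivative of $\varphi_j$ with respect to $\hat\theta$ is nonzero at the origin, because consecutive lines have different directions. Hence $\varphi_j=0$ is locally equivalent to $\hat\theta=\psi_j(\theta)$, where $\psi_j$ is analytic and vanishes to order exactly two.

Define $\theta_0(t)=t$ and $\theta_{j+1}(t)=\psi_j(\theta_j(t))$ for $j\le m-2$. Let $X(t)$ consist of $G$ and the points $Q_j(\theta_j(t))$. The function $\theta_j$ vanishes to order exactly $2^j$. All bars keep their lengths except $Q_{m-1}Q_m$, whose length changes by exact order $t^{M}$. The initial velocity moves $Q_0$ alone, so it is not tangent to $\Omega$. Lemma 3 now supplies a ranking satisfying (V1).

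To prove (V2), transform $X$ as in Lemma 3(b). By the independence of the bar directions, the $j$th moving point is within $Cf$ of $Q_j(\alpha_j)$ for some small $\alpha_j$. The remaining bars give $\alpha_{j+1}=\psi_j(\alpha_j)+O(f)$ for $j\le m-2$, and $\alpha_{m-1}^2=O(f)$. With $t=\alpha_0$ we obtain $\alpha_j=\theta_j(t)+O(f)$ for all $j$, and $t^M=O(f)$. Q.E.D.

For fixed $p$, the order $M$ grows exponentially with $n$. Theorems 1 and 3 thus show that the best exponent of convergence valid at all isolated perfect fits with at most $n$ objects is $2^{-\Theta(n)}$.

In the plane, four more objects give a stronger result.

**Theorem 4:** *Let $p=2$, $m\ge2$, $n=6m+29$, and $M=2^{m+1}$. There is a ranking for $n$ objects such that, for all positive weights:*

*(a) the global minimum of $\sigma$ is unique up to congruence, has stress zero, and has distinct points;*

*(b) the rates (9) hold for almost every start in a neighborhood of this minimum.*

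*Proof:* To the planar configuration of Theorem 3 add the points
$$1,\qquad 3,\qquad P_{-1}=\tfrac12(1-i\sqrt{11}),\qquad Q_{-1}=-P_{-1}.$$
Take bars from $1$ to $3\omega,\ 1+3\omega,\ 4\omega$, and from $3$ to $2+3\omega,\ 3+3\omega,\ 2+4\omega$. Take bars from $P_{-1}$ to $1$ and $3$, with squared lengths $3$ and $9$. Finally take bars from $Q_{-1}$ to $P_{-1}$ and $Q_0$, with squared lengths $12$ and $3$. All these lengths occur at least twice in $G$.

The first three new points remain fixed along the curve. Each is attached to earlier fixed points by nonparallel bars, so Lemma 3(b) determines its position to within $Cf$. The points $P_{-1},Q_{-1},Q_0$ are collinear, on a line that does not have direction $\omega$. They therefore form one more link at the beginning of the chain. Put $\theta_{-1}=t$ and $\theta_0=\psi_{-1}(t)$. The proof of Theorem 3 then gives a ranking with a valley of order $2^{m+1}$.

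For (b) we show that this valley is two-sided. Every object other than $P_{-1}$ and $Q_{-1}$ is at a lattice point $y=x_1+x_2\omega$ with $x_2\ge0$ and real part $\xi\ge-\frac12$. We have
$$|Q_{-1}-y|^2=(\xi+\tfrac12)^2+\tfrac14(11+3x_2^2)-\tfrac12x_2\sqrt{33},$$
$$|P_{-1}-y|^2=(\xi-\tfrac12)^2+\tfrac14(11+3x_2^2)+\tfrac12x_2\sqrt{33}.$$
All other squared distances are integers. If $x_2>0$, the first expression has a negative coefficient of $\sqrt{33}$, which occurs only for pairs containing $Q_{-1}$. That coefficient determines $x_2$, and the rational part then determines $\xi$. These distances are therefore untied.

The squared distances from $Q_{-1}$ to $1$ and $3$ are $5$ and $15$. They are untied as well. Every other rational squared distance has the form $u^2+uv+v^2$ with integers $u,v$, and such a number is divisible by $25$ whenever it is divisible by $5$.

So the only tied pairs containing $Q_{-1}$ are its two bars, whose lengths are constant along the curve. Each gap that vanishes at $X_*$ thus depends on $t$ only through $\psi_{-1}(t)$. For small $t<0$ there is a $\hat t>0$ with $\hat t\asymp|t|$ and $\psi_{-1}(\hat t)=\psi_{-1}(t)$. By (1) and (V1), these gaps are at least $-C|t|^M$ for both signs of $t$. The other gaps stay positive. Hence the valley is two-sided, and Theorem 2 gives (b).

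For (a), let $X$ be any perfect fit, and let $\ell$ be its longest spoke. Write $y_1,\dots,y_6$ for the positions in $X$ of the hexagon vertices, in their original cyclic order. By the ranking, their mutual distances are all at least $\ell$.

If $\ell=0$, the wheel is a single point. The ranking then makes all edges of $G$, and hence all bars, of length zero. This gives $X=0$, which is excluded. So we may scale to $\ell=1$.

Suppose that a vertex, say $y_1$, coincides with the center. Then $|y_1-y_4|\le1$. This pair is ranked after all sides and short diagonals of the hexagon. So $y_1,\dots,y_4$ are mutually at distance one, which is impossible in the plane.

Any two vertices thus have distances from the center in $(0,1]$ and mutual distance at least one. By the cosine rule they subtend an angle of at least $60^\circ$, with equality only if all three distances are one. The six consecutive angles add up to $360^\circ$, so the vertices form a regular hexagon of radius one about the center. The six pairs called sides come first among its fifteen pairs in the ranking, and so they have length one.

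All edges of $G$ now have length one. When two unit triangles of $G$ share an edge, their opposite vertices form a pair ranked after the spokes, and cannot coincide. The triangles therefore determine the base up to congruence, and we put it in its original position. The ranking gives every bar its original length.

The points $1$ and $3$ are determined by their distances to three noncollinear base points. Next $Q_{m-1},\dots,Q_0$ are determined in turn, each as the common point of two tangent circles. For $P_{-1}$ there remain two possibilities, its original position and the complex conjugate. Their squared distances from $3\omega$ are $\frac12(21+3\sqrt{33})$ and $\frac12(21-3\sqrt{33})$. The ranking requires at least $|Q_0-3\omega|^2=9$, which excludes the conjugate. Finally $Q_{-1}$ is determined by tangency. Q.E.D.

Taking $m=11$ gives the example with 95 objects mentioned in the introduction.

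## 8. Step-Size Procedures

A *descent path* from $X_0$ is a polygonal path of nonzero configurations along which $S^2\le\sigma(X_0)$. Each segment counts as one step. We allow the configuration to be rotated and rescaled between steps at no cost.

Since $S^2\le\sigma$, this definition covers the relaxed updates $X+\alpha(\Gamma(X)-X)$ with $0\le\alpha\le2$, and every method based on convex majorizers of $\sigma$. It also covers line searches in arbitrary descent directions, including Newton and conjugate gradient directions, that stop at or before the first local minimum of $\sigma$ or $S$ on the line.

The next bound uses the curvature of the valley. Jarre (2013) used the same general principle to show that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many segments.

**Theorem 5:** *Take a ranking from Theorem 3 or 4 and any positive weights. For every sufficiently small $\mu>0$ there is a nonempty open set of starts, within $O(\mu)$ of a global minimum, from which every descent path needs at least $c\mu^{1-M/2}$ steps to reach a configuration with $e(X)\le\mu\|X\|$.*

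*Proof:* By (8) and invariance, there is a $\gamma>0$ such that the function $t$ is defined on the set $e(X)\le\gamma\|X\|$, $X\neq0$, and satisfies there
$$|t(X)|\le C_1\frac{e(X)}{\|X\|},\qquad S(X)\ge c\left(\frac{e(X)}{\|X\|}\right)^M .$$
Put $\tau=C_1\mu$. Take $X_0$ close enough to the optimally scaled multiple of $X(3\tau)$ that $t(X_0)>2\tau$ and $s:=\sigma(X_0)^{1/2}<C\tau^M$.

For small $\mu$, a descent path cannot reach $e(X)=\gamma\|X\|$, and $t=O(\tau)$ all along it. To attain the required accuracy it must reach $t=\tau$. Stop the path when this first happens. It suffices to show that each segment changes $t$ by at most $C\sqrt s$, for then there are at least $c\tau^{1-M/2}$ segments.

Consider a segment with endpoints $X,\hat X$ and parameters $t,\hat t>0$. Multiplying its endpoints by separate positive numbers does not change the rays that meet the segment. After such a rescaling and a common rotation, (8) gives
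$$X=X(t)+O(s),\qquad \hat X=X(\hat t)K+O(s),$$
with $K$ orthogonal. The sum $X+\hat X$ lies on one of these rays. Hence also
$$X+\hat X=X(u)H+O(s)$$
for some small $u$ and some multiple $H$ of an orthogonal matrix.

Place the origin at a base point. The base is fixed along the curve and spans $\mathbb R^p$, so its rows give $H=I+K+O(s)$. Consequently
$$X(t)-X(u)=\bigl(X(u)-X(\hat t)\bigr)K+O(s).$$
The first two moving points travel on circles, through angles $t$ and $\psi(t)$, where $\psi$ vanishes to order exactly two. Comparing the lengths of the corresponding rows gives
$$|t-u|=|u-\hat t|+O(s),\qquad |\psi(t)-\psi(u)|=|\psi(u)-\psi(\hat t)|+O(s).$$
By the first relation, either $t-\hat t=O(s)$ and we are done, or $u=\frac12(t+\hat t)+O(s)$. In the latter case the second relation shows that one of
$$\psi(t)-\psi(\hat t),\qquad \psi(t)+\psi(\hat t)-2\psi\bigl(\tfrac12(t+\hat t)\bigr)$$
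is $O(s)$. For small positive $t$ and $\hat t$, both are at least $c(t-\hat t)^2$ in absolute value. Thus $|t-\hat t|\le C\sqrt s$. Q.E.D.

By Lemma 1 the basic algorithm needs $O(\mu^{2-2M})$ steps from these starts. For large $M$, a descent path can at best reduce this exponent by a factor of about four.

## 9. Summary and Conclusions

Linear convergence does not extend to the boundary case of nonmetric scaling, even if a null set of dissimilarities, weights and starts is excluded. At isolated perfect fits a power law survives. For fixed $p\ge2$ its worst exponent is exponentially small in the number of objects, and our upper and lower bounds agree up to the constant multiplying $n$.

The examples also show that the stress can conceal the difficulty. In (9) it decreases faster than $1/k$ for every $M$, while each further decimal of the configuration asymptotically costs a factor of order $10^{2M-2}$ in the number of iterations.

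Our rankings are specially constructed, and we make no claim about how often such behavior occurs with empirical data. The results concern limits with zero stress, and the constants depend on the ranking and the weights. Uniqueness and the statement for almost every nearby start are proved only in the plane. Finally, Theorem 5 does not cover methods whose steps cross regions of higher stress. On these examples, a method can beat its bound only by taking such steps.

## References

ABSIL, P.-A., MAHONY, R., and ANDREWS, B. (2005), "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," *SIAM Journal on Optimization, 16*, 531-547.

ATTOUCH, H., and BOLTE, J. (2009), "On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features," *Mathematical Programming, 116*, 5-16.

BOCHNAK, J., COSTE, M., and ROY, M.-F. (1998), *Real Algebraic Geometry*, Berlin: Springer.

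BOCHNAK, J., and ŁOJASIEWICZ, S. (1971), "A Converse of the Kuiper-Kuo Theorem," in *Proceedings of Liverpool Singularities Symposium I*, Berlin: Springer, 254-261.

DE LEEUW, J. (1977), "Applications of Convex Analysis to Multidimensional Scaling," in *Recent Developments in Statistics*, eds. J. R. Barra et al., Amsterdam: North Holland, 133-145.

DE LEEUW, J. (1988), "Convergence of the Majorization Method for Multidimensional Scaling," *Journal of Classification, 5*, 163-180.

DE LEEUW, J. (2024), "Convergence of SMACOF," arXiv:2407.12945.

GORTLER, S. J., HOLMES-CERFON, M., and THERAN, L. (2025), "Higher Order Rigidity and Energy," arXiv:2506.03108.

GUTTMAN, L. (1968), "A General Nonmetric Technique for Finding the Smallest Coordinate Space for a Configuration of Points," *Psychometrika, 33*, 469-506.

JARRE, F. (2013), "On Nesterov's Smooth Chebyshev-Rosenbrock Function," *Optimization Methods and Software, 28*, 478-484.

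KOLLÁR, J. (1999), "An Effective Łojasiewicz Inequality for Real Polynomials," *Periodica Mathematica Hungarica, 38*, 213-221. Numbering as in arXiv:math/9904161.

KRUSKAL, J. B. (1964), "Multidimensional Scaling by Optimizing Goodness of Fit to a Nonmetric Hypothesis," *Psychometrika, 29*, 1-27.

RAM, N., and SABACH, S. (2024), "A Globally Convergent Inertial First-Order Optimization Method for Multidimensional Scaling," *Journal of Optimization Theory and Applications, 202*, 949-974.

ROTH, B., and WHITELEY, W. (1981), "Tensegrity Frameworks," *Transactions of the American Mathematical Society, 265*, 419-446.

TARNAI, T., and LENGYEL, A. (2011), "A Remarkable Structure of Leonardo and a Higher-Order Infinitesimal Mechanism," *Journal of Mechanics of Materials and Structures, 6*, 591-604.
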